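\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Euclidean Distance Matrix Completion Beyond the Frobenius Norm: Minimax Rates in Every Entrywise $\ell_q$ Norm with $2\le q<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that about $m$ randomly chosen squared distances among $n$ points are measured with Gaussian noise of standard deviation $\nu$, and that no squared distance exceeds $\zeta$. Zhang, Liu and Lei proved that the first stage of SVD-MDS completes the distance matrix with root mean square error $O((\zeta+\nu)\sqrt{n/m})$. Such a bound says little about how many distances are badly wrong. In this paper, we determine the minimax risk under the stronger entrywise $\ell_q$ losses, in any fixed dimension. With $\eta=(\nu/\zeta)\sqrt{n/m}$, we construct one polynomial-time estimator whose mean $q$-th power error is at most a constant times $\zeta^q[\eta^{\min\{1+q/2,\,4\}}+(n/m)^2]$ for all $q\ge2$. The bound holds at every sampling rate and noise level. It has no logarithmic factor and no assumption on the configuration other than its diameter. We then prove a matching lower bound for sampling probabilities up to $1/2$, so the minimax rate has a phase transition at $q=6$. As a consequence, at a given sampling probability and noise level, the expected number of grossly wrong distances can be bounded independently of $n$.
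\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{anging} devices in a sensor network and NMR experiments on a molecule both report distances rather than positions \cite{Patwari,Havel}. The reports are noisy and most pairs are missing. A common strategy is therefore to complete the \textit{Euclidean distance matrix} (EDM) $D$ and then to apply \textit{multidimensional scaling} (MDS).

The SVD-MDS method of Drineas \textit{et al.} \cite{Drineas} performs the completion by a truncated singular value decomposition. Zhang, Liu and Lei \cite[Theorem~1]{ZLL} showed that, for $m\ge n\log n$, its output satisfies
\begin{equation}\label{eq:old}
\frac1n\E\|\hat D-D\|_F\le C\sqrt{\frac{rn}{m}}\,(\zeta+\nu),
\end{equation}
where $r\le d+2$ is the rank of $D$ and $d$ is the dimension. The strength of \eqref{eq:old} is that it assumes only $D_{ij}\le\zeta$. The points may be clustered or almost coplanar. Its weakness is that it does not separate many small errors from a smaller number of very large ones. For a fixed sampling probability, it allows the number of errors of order $\zeta$ to grow linearly with $n$.

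Other guarantees fall into three groups. The first group assumes bounded entries and controls the Frobenius error, at a rate governed by $\max\{\zeta,\nu\}$ \cite{KLT,NW,Klopp}. The second group concerns exact recovery from noiseless data when the singular vectors are incoherent. It includes results for EDMs \cite{TL,LiSun} and the recent optimal sample sizes for general matrices \cite{Hariri,Yan}. The third group controls every entry or every point under noise \cite{AFWZ,CCFMY,VAC}. These results need well-spread singular vectors and a smallest nonzero singular value above the noise level. To our knowledge, the optimal error in an entrywise norm stronger than the Frobenius norm has not been determined under the sole hypothesis of \eqref{eq:old}.

We determine it for every $\ell_q$ norm with $2\le q<\infty$. The upper bound is attained by a single estimator, and the lower bound uses configurations on a line. The estimator relies on a special feature of distance data. The row averages of $D$ reveal the diagonal of the Gram matrix, and the diagonal of a positive semidefinite residual shows which nodes are still poorly explained. The estimator then works on these nodes alone, where the noise matrix is smaller and weaker directions become visible.

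Section II states the model and describes the estimator. Section III proves the upper bound and compares it with earlier work. Section IV proves the lower bound, and Section V concludes. The supporting lemmas are in the appendices.

\section{Localization via Adaptive Pivoting}

We first fix the model and the loss, and then build the estimator.

\subsection{Problem Formulation}

Let $n\ge2$. Let $\mathcal D_d(\zeta)$ be the set of matrices $D_{ij}=|x_i-x_j|^2$ with $x_1,\dots,x_n\in\R^d$ and $\max_{i,j}D_{ij}\le\zeta$. As in \cite{ZLL}, we observe the mask $\Omega$ and
\begin{equation}\label{eq:model}
Y=\Omega\odot(D+\mathcal E).
\end{equation}
Here $\Omega$ and $\mathcal E$ are symmetric, and the variables $\Omega_{ij}\sim\mathrm{Bernoulli}(p)$ and $\mathcal E_{ij}\sim N(0,\nu^2)$, $i\le j$, are independent. We call this a \emph{$(p,\nu)$-sample}. The parameters $d,p,\nu,\zeta$ are known, and estimators may be randomized. Put
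\[
m=pn^2,\qquad \eta=\frac{\nu}{\zeta}\sqrt{\frac nm},\qquad
\mathcal R_q(\hat D,D)=\frac1{n^2}\,\E\sum_{i,j}|\hat D_{ij}-D_{ij}|^q .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $A_j$ for the $j$-th row of $A$, $A_S$ for the rows in $S$, and $A_{SS}$ for a principal submatrix. The letter $C$ denotes constants that depend only on $d$.

In the algorithm and in all proofs we rescale so that $\zeta=1$. We place the centroid at the origin and let $X\in\R^{d\times n}$ have columns $x_j$. With $J=I-\one\one^T/n$, the Gram matrix and its diagonal are
\[
G=X^TX=-\tfrac12JDJ,\qquad g=\frac{D\one}{n}-\frac{\one^TD\one}{2n^2}\one\in[0,1]^n .
\]

\subsection{The Pivoting Approach}

\subsubsection{Splitting the data}
If $\nu=0$, we first add Gaussian noise so that $\nu=(np)^{-1/2}$. A $(p,\nu)$-sample can be turned into $\kappa$ independent $(p/\kappa,\sqrt\kappa\,\nu)$-samples, as follows. Keep each observed pair with probability $[1-(1-p/\kappa)^\kappa]/p\le1$. For a kept pair, draw $\kappa$ independent $\mathrm{Bernoulli}(p/\kappa)$ indicators conditioned on not all being zero. For all other pairs, set the indicators to zero. In the $a$-th copy, add $\sqrt\kappa\,\nu(f_a-\bar f)$ to the measurement, where $f_1,\dots,f_\kappa$ are independent standard normal variables with average $\bar f$. The resulting noise vector is Gaussian with covariance $\kappa\nu^2I$, as required.

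A \emph{batch} is an observation of the form \eqref{eq:model} in which all $n^2$ entries are independent. Two independent samples give one batch, by supplying one triangle each.

\subsubsection{Refining a pilot estimate}
The refinement step receives a pilot $P\in[0,1]^{n\times n}$, a supply of $2d+2$ independent batches, and a number $\mu$. Whenever we discuss this step, $(p,\nu)$ are the parameters of these batches. We set $\sigma=\nu/\sqrt p$, require $\mu\ge\sigma^2+1/p$, and define
\[
\lambda(k)=\sigma\sqrt k+\mu .
\]
This is the noise level of a $k\times k$ block. Each batch gives unbiased estimates of $D$, $G$ and $g$:
\[
Z=P+p^{-1}\Omega\odot(Y-P),\qquad W=-\tfrac12JZJ,\qquad \hat g=\frac{Z\one}{n}-\frac{\one^TZ\one}{2n^2}\one .
\]

A \emph{state} $(S,U)$ consists of a set $S$ of $k$ nodes and a matrix $U\in\R^{n\times l}$ with $0\le l\le d$ unit columns, called pivots. Let $c_0=1$ and $c_{l+1}=c_l+40d(1+c_l)^2$. Let $\hat M$ be the matrix nearest to $U^TWU$ in Frobenius norm among symmetric matrices that are $\succeq\lambda(k)I/c_l$. Define the Nystr\"om estimate $\hat N$ and the scores $s_j$, $j\in S$, by
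\begin{gather*}
\hat B=(WU)_S,\qquad \hat A=\hat B\hat M^{-1},\qquad \hat N=\hat B\hat M^{-1}\hat B^T,\qquad \hat\alpha_j=|\hat A_j|+k^{-1/2},\\
s_j=\min\big\{1,\ (\hat g_j-\hat N_{jj})_++\sigma\hat\alpha_j+\mu\hat\alpha_j^2\big\}.
\end{gather*}
For $l=0$ we take $\hat N=0$ and $|\hat A_j|=0$. The score estimates the part of $|x_j|^2$ that the pivots do not explain, plus a margin for error.

Algorithm \ref{alg:pivot} keeps the largest set of nodes whose total score is well above the noise level of that set. It finds a new pivot on this set and recurses. The constants $K_0,\dots,K_d\ge1$ depend only on $d$ and are fixed in the proof of Theorem \ref{th:upper}.

\begin{algorithm}[t]
\caption{\textsc{Pivot}$(S,U)$, an estimate of $G_{SS}$}\label{alg:pivot}
\begin{algorithmic}[1]
\State From an unused batch, compute $\hat N$ and the scores for $(S,U)$.
\State Let $t\ge1$ be the largest integer such that the $t$ highest scores have sum $w\ge K_l\lambda(t)$, and let $T$ be the set of these nodes. If there is no such integer, put $t=0$, $T=\emptyset$ and \Return $\hat N$.
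\State From another unused batch, compute $W'$ and the Nystr\"om estimate $\hat N'$ for $(T,U)$. Let $H$ be the symmetric part of $W'_{TT}-\hat N'$. Set $\bar G=\hat N'$.
\State Find a feasible $Q$ within $w^2/(100d)$ of the optimum of $\max\{\langle H,Q\rangle: Q\succeq0,\ Q_{jj}\le s_j\text{ for }j\in T\}$.
\If{$l<d$ and $Q$ has an eigenvalue $\ge w/(20d)$}
\State In an orthonormal eigenbasis of $Q$, let $u$ maximize $u^THu$ among the vectors with eigenvalue $\ge w/(20d)$.
\State Extend $u$ by zeros and compute $\check G=\textsc{Pivot}(T,[U,u])$.
\State If $\|\check G-\hat N'\|_F\le3w$, set $\bar G=\check G$.
\EndIf
\State \Return $\hat N$ with its $T\times T$ block replaced by $\bar G$.
\end{algorithmic}
\end{algorithm}

The procedure \textsc{Refine}$(P,\mu)$ returns the zero matrix if $\mu>n$. Otherwise it runs \textsc{Pivot} on all $n$ nodes with no pivots and obtains $\tilde G$. It returns the matrix with entries $\hat g_i+\hat g_j-2\tilde G_{ij}$ clipped to $[0,1]$, where $\hat g$ comes from the first batch.

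\subsubsection{The estimator}
The pilot is produced recursively. Let $(p,\nu)$ again be the original parameters, and put $\kappa=4d+11$, $p_h=p/\kappa^h$ and $\nu_h^2=\kappa^h\nu^2$. Let $h_0\ge1$ be the least integer with $(2/3)^{h_0}\log n\le1$. For a constant $C_0=C_0(d)\ge1$ fixed below, set
\begin{equation}\label{eq:mu}
\mu_{h_0}=n,\qquad \mu_h=\max\Big\{\frac{1+\nu_{h+1}^2}{p_{h+1}},\ \Big(\frac{C_0\mu_{h+1}^2}{p_{h+1}}\Big)^{1/3}\Big\}\quad(0\le h<h_0).
\end{equation}
Our estimator $\hat D$ is the output of Algorithm \ref{alg:complete} at $h=0$. It calls \textsc{Refine} at most $7^{h_0}=O(\log^5 n)$ times. Each call solves at most $d+1$ semidefinite programs with diagonal constraints, so the running time is polynomial.

\begin{algorithm}[t]
\caption{\textsc{Complete}$(h)$, an estimate of $D$ from a $(p_h,\nu_h)$-sample}\label{alg:complete}
\begin{algorithmic}[1]
\State If $h=h_0$, \Return the zero matrix.
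\State Split the sample into $\kappa$ independent $(p_{h+1},\nu_{h+1})$-samples.
\State Run \textsc{Complete}$(h+1)$ on seven of them. Let $P$ be the entrywise median of the outputs.
\State Form $2d+2$ batches from the other samples and \Return \textsc{Refine}$(P,\mu_h)$.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}

We prove the $\ell_q$ bound first. We then apply it to the number of large errors and to the output of MDS.

\subsection{Expectation Error Bound for EDM Completion}

\begin{theorem}[Entrywise $\ell_q$ error]\label{th:upper}
For every $d$ there is a constant $C_d$ with the following property. For all $n\ge2$, $p\in(0,1]$, $\nu\ge0$, $D\in\mathcal D_d(\zeta)$ and $q\ge2$, the estimator $\hat D$ satisfies
\begin{equation}\label{eq:main}
\mathcal R_q(\hat D,D)\le C_d\,\zeta^q\min\Big\{1,\ \eta^{\min\{1+q/2,\,4\}}+\Big(\frac nm\Big)^2\Big\}.
\end{equation}
\end{theorem}

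\begin{remark}
For $q=2$, the theorem gives
\begin{equation}\label{eq:frob}
\frac1n\E\|\hat D-D\|_F\le C\Big(\nu\sqrt{\frac nm}+\zeta\,\frac nm\Big).
\end{equation}
In fixed dimension this implies \eqref{eq:old}, improves it at low noise, and removes the condition $m\ge n\log n$.
\end{remark}

\begin{remark}\label{rm:block}
The main content is the range $q>2$, which does not follow from an optimal bound in Frobenius or spectral norm. An error matrix equal to $\zeta$ on a square block of side $n\eta$ has both norms equal to $n\nu\sqrt{n/m}$, but its mean $q$-th power is $\zeta^q\eta^2$ for every $q$. For $\nu=\zeta$ and $q=6$, this is $\zeta^6n/m$, whereas \eqref{eq:main} gives $C\zeta^6(n/m)^2$.
\end{remark}

The proof needs two definitions, both for the refinement step with a deterministic pilot $P$. Put
\[
\mathcal L_\nu(R)=\sum_{i,j}R_{ij}^2\,1\{|R_{ij}|>\nu\},\qquad
\theta^2=\max\Big\{1,\frac{\mathcal L_\nu(D-P)}{p\mu^3}\Big\}.
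\]
Thus $\theta$ measures the errors of the pilot that exceed the measurement noise. With $\beta^2=\sigma^2/\mu$, let
\[
\phi(x)=\min\{x^2,\ x^6/\beta^4\},\qquad \Phi(\Delta)=\sum_{i,j}\phi(\Delta_{ij}).
\]
The function $\phi$ is nondecreasing in $|x|$, and $\phi(ax)\le a^6\phi(x)$ for $a\ge1$. Hence $\phi(x+y)\le64(\phi(x)+\phi(y))$.

\begin{definition}
The symbol $\Theta$ denotes a nonnegative random variable with $\E\Theta^2\le C\theta^6\mu^2$, which may change from line to line. A random $k\times k$ matrix $\Delta$ is \emph{controlled} if
\[
\|\Delta\|_F\le C\sigma\sqrt k+\Theta\qquad\text{and}\qquad\Phi(\Delta)\le\Theta^2 .
\]
\end{definition}

This property is preserved by adding a bounded number of controlled matrices, by reducing the absolute values of entries, and by padding with zeros.

For a state $(S,U)$, the population quantities are
\[
M=U^TGU,\quad B=GU,\quad A=BM^{-1},\quad N=BM^{-1}B^T,\quad \Sigma=G-N,\quad \rho_j=\Sigma_{jj}.
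\]

\begin{definition}
A state $(S,U)$ with $k$ nodes and $l$ pivots is \emph{valid} if
\[
k\ge\mu,\qquad \max_{j,a}U_{ja}^2\le\frac{20d}{\lambda(k)},\qquad M\succeq\frac{\lambda(k)}{c_l}I,\qquad\|A_S\|_F\le c_l .
\]
\end{definition}

For a valid state, $\Sigma=X^T(I-\Pi)X$, where $\Pi$ is the orthogonal projection onto the $l$-dimensional range of $XU$. Therefore $0\preceq N\preceq G$, $0\le\rho_j\le1$, and $\Sigma$ has rank at most $d-l$. The lemmas used below are stated in Appendix \ref{app:lemmas}.

\begin{proof}[Proof of Theorem \ref{th:upper}]
\textbf{Step 1: The error of \textsc{Pivot}.} We show by downward induction on $l=d,\dots,0$ that $K_l$ can be chosen so that \textsc{Pivot} has controlled error on every valid state with $l$ pivots.

Outside $T\times T$, the error is $(\hat N-N_{SS})-\Sigma_{SS}$. This part is controlled by Lemmas \ref{lem:nystrom}(i) and \ref{lem:retired}, for any value of $K_l$. It remains to treat $T\times T$ when $t\ge1$. Let $\Gamma$ be as in Lemma \ref{lem:pivot}, and let $\mathcal S$ be the event
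\begin{equation}\label{eq:success}
\sum_{j\in T}|s_j-\rho_j|\le\frac w2\qquad\text{and}\qquad\Gamma\le\frac{w^2}{800d^2}.
\end{equation}
It is determined by the first two batches. By Lemma \ref{lem:pivot}(ii), on $\mathcal S$ we have $l<d$ and the recursive call is made on a valid state. In particular, $\mathcal S$ is empty when $l=d$, so that case needs no induction hypothesis.

The recursive call uses unused batches. By induction, $\check G-G_{TT}$ is therefore controlled on $\mathcal S$, conditionally on the first two batches. Together with Lemmas \ref{lem:nystrom} and \ref{lem:pivot}(i), this shows that each of
\begin{equation}\label{eq:four}
\sum_{j\in T}|s_j-\rho_j|,\qquad \frac\Gamma w,\qquad\|\hat N'-N_{TT}\|_F,\qquad 1_{\mathcal S}\,\|\check G-G_{TT}\|_F
\end{equation}
is at most $C'\sigma\sqrt t+\Theta$. The constant $C'\ge1$ depends on $d$ and $K_{l+1},\dots,K_d$, but not on $K_l$. Choose $K_l=1600d^2C'$. Since $w\ge K_l\sigma\sqrt t$, each quantity in \eqref{eq:four} is then at most $w/(1600d^2)+\Theta$.

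There are three cases. If $\mathcal S$ holds and $\check G$ is accepted, the error on $T\times T$ is $\check G-G_{TT}$, which is controlled. If $\mathcal S$ holds and $\check G$ is rejected, then
\[
3w<\|\check G-G_{TT}\|_F+\tr\Sigma_{TT}+\|N_{TT}-\hat N'\|_F\le2w+2\Theta ,
\]
so $w\le2\Theta$. If $\mathcal S$ fails, then \eqref{eq:success} and \eqref{eq:four} give $w\le1600d^2\Theta$. In the last two cases we use that $\|\bar G-\hat N'\|_F\le3w$ always holds. It yields
\[
\|\bar G-G_{TT}\|_F\le3w+\|\hat N'-N_{TT}\|_F+\sum_{j\in T}\rho_j\le5w+2\Theta\le C\Theta .
\]
Since $\Phi\le\|\cdot\|_F^2$, the induction is complete.

If $\mu\le n$, the initial state is valid. By Lemma \ref{lem:nystrom}(i), the error $\Delta$ of \textsc{Refine} is then controlled. If $\mu>n$, it is controlled because $\|\Delta\|_F\le n$. In both cases,
\begin{equation}\label{eq:refine}
\E\|\Delta\|_F^2\le C(n\sigma^2+\theta^6\mu^2),\qquad\E\Phi(\Delta)\le C\theta^6\mu^2 .
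\end{equation}

\textbf{Step 2: The error of the pilots.} Let $\Delta_h$ be the error of \textsc{Complete}$(h)$. We claim that, for a suitable $C_0$,
\begin{equation}\label{eq:pilot}
\E\mathcal L_{\nu_h}(\Delta_h)\le C_0\mu_h^2 .
\end{equation}
This is clear for $h=h_0$. Assume it for $h+1$. By \eqref{eq:mu}, the seven independent outputs then have expected $\mathcal L_{\nu_{h+1}}$-loss at most $p_{h+1}\mu_h^3$.

At each entry, at least four of the seven absolute errors are as large as that of the median. Any four outputs include one of these. Hence $\mathcal L_{\nu_{h+1}}(D-P)$ is at most the sum of the four smallest losses. Markov's inequality gives $\P\{\theta^2>4x\}\le\binom74x^{-4}$ for $x\ge1$, so $\E\theta^6$ is bounded by an absolute constant. The pilot is independent of the batches, so \eqref{eq:refine} gives
\begin{equation}\label{eq:refine2}
\E\|\Delta_h\|_F^2\le C(n\sigma^2+\mu_h^2),\qquad\E\Phi(\Delta_h)\le C\mu_h^2,
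\end{equation}
where $\sigma^2=\nu_{h+1}^2/p_{h+1}$ and $C$ does not depend on $C_0$. Moreover $\beta^2\le\nu_{h+1}^2=\kappa\nu_h^2$, so $\mathcal L_{\nu_h}\le\kappa^2\Phi$. This proves \eqref{eq:pilot} with $C_0=\max\{1,\kappa^2C\}$.

Now put $\mu_*=(1+\nu^2)/p$, with the original $p$ and $\nu$, and $y_h=\max\{0,\log(\mu_h/\mu_*)\}$. By \eqref{eq:mu}, $y_h\le\frac23y_{h+1}+C(h+1)$. Hence
\[
y_0\le(2/3)^{h_0}\log n+C\sum_{h\ge0}(h+1)(2/3)^h\le C .
\]
It follows that $\mu_0^2\le C\mu_*^2\le Cn^2[\eta^4+(n/m)^2]$.

\textbf{Step 3: Interpolation.} Take $h=0$ in \eqref{eq:refine2}, so that $\sigma=\kappa\eta\sqrt n$, and write $\Delta=\hat D-D$. Since $|\Delta_{ij}|\le1$, we may assume $\eta\le1$ and $2\le q\le6$. The definition of $\phi$ gives
\[
\E\sum_{|\Delta_{ij}|>\beta}|\Delta_{ij}|^q\le\E\Phi(\Delta)\le C\mu_0^2,\qquad
\E\sum_{|\Delta_{ij}|\le\beta}\Delta_{ij}^6\le\beta^4\,\E\Phi(\Delta)\le C\sigma^4 .
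\]
By H\"older's inequality and $\sigma^2\le\mu_0$,
\[
\E\sum_{|\Delta_{ij}|\le\beta}|\Delta_{ij}|^q\le C(n\sigma^2+\mu_0^2)^{(6-q)/4}\sigma^{q-2}\le C\big(n^2\eta^{1+q/2}+\mu_0^2\big).
\]
Adding the two ranges and using $\eta^4\le\eta^{1+q/2}$ proves \eqref{eq:main}. If the original data were noiseless, the added noise makes $\eta=n/m$, which changes the bound by at most a factor of two.
\end{proof}

\subsection{The Number of Large Errors}

\begin{corollary}\label{cor:count}
For every $D\in\mathcal D_d(\zeta)$ and $\epsilon>0$,
\[
\E\,\#\big\{(i,j):|\hat D_{ij}-D_{ij}|\ge\epsilon\zeta\big\}\le\frac{C_d}{\epsilon^6p^2}\Big(1+\frac{\nu^4}{\zeta^4}\Big).
\]
\end{corollary}

\begin{proof}
Apply Markov's inequality to \eqref{eq:main} with $q=6$.
\end{proof}

The right side does not depend on $n$, although a fraction $1-p$ of all pairs is never measured.

\subsection{Error Bound for Gram Matrices after MDS}

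The coordinate error used in \cite{ZLL} is $\dist(X,\hat X)=n^{-1}\|J(X^TX-\hat X^T\hat X)J\|_F$.

\begin{corollary}
Let $\hat X^T\hat X$ be a positive semidefinite matrix of rank at most $d$ nearest to $-\frac12J\hat DJ$ in Frobenius norm, as computed by classical MDS. Then $\E\dist(X,\hat X)\le C(\nu\sqrt{n/m}+\zeta n/m)$.
\end{corollary}

\begin{proof}
The matrix $G$ is a competitor, so $\|\hat X^T\hat X-G\|_F\le2\|\frac12J(\hat D-D)J\|_F\le\|\hat D-D\|_F$. Now use \eqref{eq:frob}.
\end{proof}

\subsection{Comparison and Discussion}

\subsubsection{Comparison with bounds for bounded matrices}
After clipping the estimates, the Frobenius rate in \cite{ZLL,KLT,NW,Klopp} yields at best $\mathcal R_q\le C\zeta^q(\eta^2+n/m)$. Theorem \ref{th:upper} squares the second term. It also raises the exponent in the first term for every $q>2$, and doubles it for $q\ge6$. Minimax theory has also been developed for unitarily invariant norms \cite{MaWu}, but these norms cannot distinguish the block in Remark \ref{rm:block} from an evenly spread error.

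The gain has a cost. The constant in \eqref{eq:old} is absolute, whereas our $C_d$ grows rapidly with $d$ and has not been optimized. SVD-MDS is also cheaper to compute and does not need $\nu$ or $\zeta$.

\subsubsection{Comparison with entrywise bounds}
For a fully observed matrix, Vishwanath and Arias-Castro \cite{VAC} show that MDS locates every point to accuracy $O(\nu\sqrt{\log n/n})$. They assume a bounded configuration whose covariance eigenvalues are bounded away from zero. The entrywise completion bounds in \cite{AFWZ,CCFMY} also require the signal to dominate the noise in every direction. On those smaller classes, the largest error is within logarithmic factors of the rate for the average error. The next section shows that this is impossible on $\mathcal D_d(\zeta)$.

\subsubsection{Origin of the techniques}
Choosing pivots from the diagonal of a Nystr\"om residual is the principle of pivoted Cholesky factorization; see \cite{CETW}. Correcting a current estimate with fresh samples goes back at least to the golfing scheme of Gross \cite{Gross}. The use of Grothendieck's inequality to avoid logarithms under sparse sampling follows Gu\'edon and Vershynin \cite{GV}. The parts specific to this paper are the score, the rule that selects $T$, and the sixth-power estimate in Lemma \ref{lem:retired}.

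\section{Minimax Lower Bound}

Define $\mathfrak R_q=\inf_{\hat D}\sup_{D\in\mathcal D_d(\zeta)}\mathcal R_q(\hat D,D)$, where the infimum is over all estimators. The lower bound in \cite[Theorem~4]{ZLL} concerns the Frobenius loss over all symmetric zero-diagonal matrices of low rank. The following bound concerns EDMs themselves.

\begin{theorem}\label{th:lower}
Let $d\ge1$, $p\le1/2$ and $q\ge2$. There is a constant $c(q)>0$, depending only on $q$, such that
\[
\mathfrak R_q\ge c(q)\,\zeta^q\min\Big\{1,\ \eta^{\min\{1+q/2,\,4\}}+\Big(\frac nm\Big)^2\Big\}.
\]
\end{theorem}

\begin{remark}
Theorems \ref{th:upper} and \ref{th:lower} match up to constants, including at $q=6$. Some restriction on $p$ is necessary, since the risk is zero when $p=1$ and $\nu=0$. The first construction below also shows that Corollary \ref{cor:count} has the right order for fixed $\epsilon\le1/2$ and $p\le1/2$, until its bound reaches $n^2$.
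\end{remark}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\textbf{Step 1: Testing one sign.} We follow Assouad's method \cite{Tsybakov}. Fix $a_1,\dots,a_n\in[0,1/2]$ and place node $j$ at $\pm a_j$ on a line, with independent uniform signs. All these configurations belong to $\mathcal D_d(1)$.

Fix $i\ne j$ and condition on all signs except that of node $i$. Flipping it changes $D_{il}$ by $4a_ia_l$ in absolute value for each $l\ne i$, and changes no other distance. The Hellinger affinity of the two laws of the data is therefore
\[
\prod_{l\ne i}\Big(1-p+p\,e^{-2a_i^2a_l^2/\nu^2}\Big)\ge e^{-2I_i},\qquad I_i=p\sum_{l}\min\Big\{1,\frac{2a_i^2a_l^2}{\nu^2}\Big\}.
\]
Here we used $1-x\ge e^{-2x}$ on $[0,1/2]$. For $\nu=0$ the expressions are understood as limits. By Le Cam's inequality \cite[Lemma~2.3]{Tsybakov}, the average error probability of any test is at least a quarter of the squared affinity. Every estimator thus satisfies
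\begin{equation}\label{eq:test}
\P\big\{|\hat D_{ij}-D_{ij}|\ge2a_ia_j\big\}\ge\tfrac14e^{-4I_i}.
\end{equation}

\textbf{Step 2: A few distant nodes.} Let $k=\min\{n,\lceil(1+\nu^2)/p\rceil\}\ge2$. Take $a_j=1/2$ for $j\le k$ and $a_j=0$ otherwise. For $i\le k$, we have $I_i\le2(1+\nu^2)\min\{1,1/(8\nu^2)\}\le3$. By \eqref{eq:test}, each of $k(k-1)$ entries has error at least $1/2$ with probability at least $e^{-12}/4$. Hence
\[
\mathfrak R_q\ge c(q)\min\{1,\ \eta^4+(n/m)^2\}.
\]
This proves the theorem if $q\ge6$ or $\eta>1/4$. It also does so if $\eta<1/n$, because then $\eta^{1+q/2}\le(n/m)^2$.

\textbf{Step 3: Distant nodes and a small cluster.} Let $1/n\le\eta\le1/4$ and $k=\lceil n\eta\rceil\le2n\eta$. Take $a_j=1/2$ for $j\le k$ and $a_j=\sqrt\eta$ otherwise. Then $\sum_la_l^2\le3n\eta/2$, so $I_i\le3pn\eta^2/\nu^2=3$ for $i>k$. There are $k(n-k)\ge n^2\eta/2$ pairs with $j\le k<i$. By \eqref{eq:test}, each has error at least $\sqrt\eta$ with probability at least $e^{-12}/4$. Thus $\mathfrak R_q\ge e^{-12}\eta^{1+q/2}/8$. Combining this with Step 2 completes the proof.
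\end{proof}

\section{Conclusion}

For bounded configurations in fixed dimension and $p\le1/2$, we have found the minimax rate of EDM completion under every entrywise $\ell_q$ loss with $2\le q<\infty$. One polynomial-time estimator attains all these rates. For $2<q<6$, the worst case for the noise term comes from distances between a small cluster and distant nodes. For $q>6$, it comes from distances among a few distant nodes. We have not determined the sharp dependence on $d$, nor the rates for $q<2$.

\appendices

\section{Lemmas Used for Proof of Theorem \ref{th:upper}}\label{app:lemmas}

\begin{lemma}[Known inequalities]\label{lem:known}\leavevmode
\begin{enumerate}
\item[(a)] (Rosenthal; see \cite{Pinelis}.) For $\gamma\ge2$ and independent centered vectors $V_i$ in a Euclidean space,
$\E|\sum_iV_i|^\gamma\le C_\gamma[(\sum_i\E|V_i|^2)^{\gamma/2}+\sum_i\E|V_i|^\gamma]$, where $C_\gamma$ depends only on $\gamma$.
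\item[(b)] (Grothendieck; see \cite{GV}.) If $Q\succeq0$ and $Q_{jj}\le s_j$ for all $j$, then every real matrix $V$ satisfies
$|\langle V,Q\rangle|\le2\max\{x^TVy: x_j^2,y_j^2\le s_j\text{ for all }j\}$.
\item[(c)] (Gittens and Tropp \cite{GT}.) If $V$ has independent centered entries, then
\[
\E\max_{x,y\in[-1,1]^n}x^TVy\le2\sum_i\Big(\sum_j\E V_{ij}^2\Big)^{1/2}+2\sum_j\Big(\sum_i\E V_{ij}^2\Big)^{1/2}.
\]
\item[(d)] (Efron--Stein; see \cite{BLM}.) If the real variables $V_i$ are independent and $f$ is $L_i$-Lipschitz in its $i$-th argument, then $\Var f(V)\le\sum_iL_i^2\Var V_i$.
\end{enumerate}
\end{lemma}

In the remaining lemmas, the pilot and a valid state $(S,U)$ are fixed. We write $k=|S|$, $\lambda=\lambda(k)$, and
\[
\alpha_j=|A_j|+k^{-1/2},\qquad\Psi=\hat B-B_S,\qquad\Xi=\hat M-M .
\]
Validity and the bound $|A_j|^2\le\|M^{-1}\|N_{jj}$ give
\begin{equation}\label{eq:basic}
\max\{1,1/p,\sigma,\sigma^2\}\le\mu\le\lambda\le2k,\qquad\sum_{j\in S}\alpha_j^2\le C,\qquad\frac\sigma\lambda\le k^{-1/2}\le\alpha_j\le\frac C{\sqrt\lambda}.
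\end{equation}
Constants $C_\gamma$ may now depend on $d$ and $\gamma$. Only the constants in Lemma \ref{lem:retired} depend on $K_l$.

\begin{lemma}[Noise in one batch]\label{lem:noise}
There are random variables $\xi_j\ge1$ and $\omega_j\ge0$, $j\in S$, and $\Lambda\ge1$, with $\E\Lambda^\gamma\le C_\gamma\theta^\gamma$ for all $\gamma\ge2$, such that surely
\[
|\Psi_j|+\sqrt n\,|\hat g_j-g_j|\le C(\sigma\xi_j+\omega_j),\qquad
\sum_{j\in S}\xi_j^6\alpha_j^2\le C,\qquad|\omega|^2\le\frac{\Lambda^2\mu^3}\lambda,\qquad\|\Xi\|\le\Lambda\mu .
\]
\end{lemma}

\begin{lemma}[Nystr\"om estimate and scores]\label{lem:nystrom}\leavevmode
\begin{enumerate}
\item[(i)] The matrices $\hat N-N_{SS}$ and $(\hat g_j-g_j)_{i,j\in S}$ are controlled.
\item[(ii)] For all $I\subseteq S$ simultaneously, $\sum_{j\in I}|s_j-\rho_j|\le C\sigma\sqrt{|I|}+C\Lambda^2\mu$.
\item[(iii)] For $j\in S$, $\rho_j\le C\Lambda r_j+C\omega_j^2/\mu$, where $r_j=\min\{1,\ s_j+\xi_j^2\min(s_j,\sigma\alpha_j)\}$.
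\end{enumerate}
\end{lemma}

\begin{lemma}[Pairs outside the selected block]\label{lem:retired}
The matrix obtained from $\Sigma_{SS}$ by setting its $T\times T$ block to zero is controlled.
\end{lemma}

\begin{lemma}[A new pivot]\label{lem:pivot}
Condition on the first batch and suppose that $t\ge1$. Let
\[
\Gamma=\max\big\{x^T(H-\Sigma_{TT})y:\ x,y\in\R^T,\ x_j^2,y_j^2\le s_j\text{ for }j\in T\big\}.
\]
\begin{enumerate}
\item[(i)] The state $(T,U)$ is valid, and $\Gamma\le w(C\sigma\sqrt t+\Theta)$.
\item[(ii)] If \eqref{eq:success} holds, then $l<d$, the algorithm finds a vector $u$, and $(T,[U,u])$ is valid.
\end{enumerate}
\end{lemma}

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}

Write $D-P=R'+R''$, where $R''$ contains the entries of absolute value greater than $\nu$. Then $|R''_{ij}|\le1$ and $\|R''\|_F^2\le\theta^2p\mu^3$. The error $E=Z-D$ is the sum of
\[
E'=p^{-1}\Omega\odot(R'+\mathcal E)-R',\qquad E''=p^{-1}\Omega\odot R''-R''.
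\]
Each has independent centered entries, and for $\gamma\ge2$,
\[
\E|E'_{ij}|^\gamma\le C_\gamma\nu^\gamma p^{1-\gamma},\qquad\E|E''_{ij}|^\gamma\le2p^{1-\gamma}(R''_{ij})^2 .
\]
Let $u_0=\one/\sqrt n$ and $\bar U=[u_0,JU]$. Every column $u$ of $\bar U$ has $|u|\le1$ and $\|u\|_\infty^2\le C/\lambda\le Cp$. For such $u$ and any fixed $v$ with $|v|\le1$, Lemma \ref{lem:known}(a) gives
\begin{align}
\E|v^TE'u|^\gamma&\le C_\gamma\big(\sigma^\gamma+\nu^\gamma p^{1-\gamma}p^{(\gamma-2)/2}\big)\le C_\gamma\sigma^\gamma,\label{eq:ros1}\\
\E|E''u|^\gamma&\le C_\gamma\big[(\theta^2\mu^3/\lambda)^{\gamma/2}+p^{2-\gamma}\lambda^{-\gamma/2}\theta^2\mu^3\big]\le C_\gamma(\theta^2\mu^3/\lambda)^{\gamma/2}.\label{eq:ros2}
\end{align}
The last step uses $p^{2-\gamma}\le\mu^{3(\gamma-2)/2}$.

Since $W-G=-\frac12JEJ$ and $J=I-u_0u_0^T$, the definitions give
\[
|\Psi_j|+\sqrt n\,|\hat g_j-g_j|\le2|(E\bar U)_j|+2n^{-1/2}\|\bar U^TE\bar U\|_F .
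\]
Put
\[
\xi_j^0=1+\frac{|(E'\bar U)_j|}\sigma,\qquad\chi=\frac{\|\bar U^TE'\bar U\|_F}\sigma,\qquad
\omega_j^0=|(E''\bar U)_j|+\frac{\|E''\bar U\|_F}{\sqrt n}+\frac{\sigma\chi^2}n .
\]
As $\chi/\sqrt n\le1+\chi^2/n$, the first inequality of the lemma holds with $\xi^0$ and $\omega^0$. By \eqref{eq:ros1}, $\chi$ and the $\xi_j^0$ have bounded moments of every order. Also $|\omega^0|\le2\|E''\bar U\|_F+\sigma\chi^2/\sqrt n$ and $\sigma^2/n\le2\mu^3/\lambda$. Hence \eqref{eq:ros2} gives $\E|\omega^0|^\gamma\le C_\gamma(\theta^2\mu^3/\lambda)^{\gamma/2}$.

Let $V=\sum_{j\in S}(\xi_j^0)^6\alpha_j^2$. Its terms are independent, $\E V\le C$, and $\sum_{j\in S}\alpha_j^4\le C/\lambda$. Lemma \ref{lem:known}(a) gives $\E|V-\E V|^\gamma\le C_\gamma\lambda^{-\gamma/2}$ for every $\gamma\ge2$. The event $\mathcal B=\{V>\E V+1\}$ therefore has probability at most $C_\gamma\lambda^{-3\gamma}$, and $V$ has bounded moments.

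Set $(\xi_j,\omega_j)=(\xi_j^0,\omega_j^0)$ outside $\mathcal B$, and $(\xi_j,\omega_j)=(1,\omega_j^0+\sigma\xi_j^0)$ on $\mathcal B$. The first two inequalities of the lemma now hold surely. Since $\sigma|\xi^0|\le\sigma\sqrt{kV}\le\lambda\sqrt V$, the Cauchy--Schwarz inequality gives $\E(\sigma|\xi^0|1_{\mathcal B})^\gamma\le C_\gamma\lambda^{-\gamma/2}$. So $\omega$ satisfies the same moment bound as $\omega^0$.

Finally, $\hat M$ is a projection onto a convex set that contains $M$. Thus
\[
\|\Xi\|\le\|U^T(W-G)U\|_F\le\sigma\chi+C\|E''\bar U\|_F ,
\]
and $\E\|\Xi\|^\gamma\le C_\gamma(\theta\mu)^\gamma$. It remains to take $\Lambda=1+|\omega|\sqrt{\lambda/\mu^3}+\|\Xi\|/\mu$. \qed

\section{Proof of Lemma \ref{lem:nystrom}}

All indices range over $S$. Put
\[
\tau_j=\omega_j+\Lambda\mu\alpha_j,\qquad a_j=\xi_j\alpha_j+\tau_j/\lambda,\qquad b_j=\sigma\xi_j+\tau_j .
\]
By \eqref{eq:basic} and Lemma \ref{lem:noise}, we have $|\tau|\le C\Lambda\mu$, $|a|\le C\Lambda$, $b_j/\lambda\le a_j$ and $\sum_j\xi_j^6\le Ck$.

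Let $\tilde\Psi=\Psi-A_S\Xi$, so that $|\Psi_j|+|\tilde\Psi_j|\le Cb_j$. From $\hat B=A_S\hat M+\tilde\Psi$ we obtain the identities
\[
\hat A=A_S+\tilde\Psi\hat M^{-1},\qquad\hat N-N_{SS}=\Psi A_S^T+\hat A\tilde\Psi^T .
\]
Since $\|\hat M^{-1}\|\le c_l/\lambda$, it follows that
\begin{equation}\label{eq:ab}
\hat\alpha_j\le Ca_j,\qquad|\hat N_{ij}-N_{ij}|\le C(a_ib_j+a_jb_i),\qquad|\hat g_j-g_j|\le Ca_ib_j .
\end{equation}
The last bound holds for every $i$ because $a_i\ge n^{-1/2}$. Now expand
\begin{equation}\label{eq:expand}
a_ib_j=\sigma\xi_i\alpha_i\xi_j+\Big[\xi_i\alpha_i\tau_j+\tau_i\frac{\sigma\xi_j}\lambda+\frac{\tau_i\tau_j}\lambda\Big].
\end{equation}
The bracket is a sum of three rank-one matrices. Since $\sigma|\xi|\le C\lambda$, its Frobenius norm and its trace are at most $C\Lambda^2\mu$.

(i) The first term of \eqref{eq:expand} has Frobenius norm at most $C\sigma\sqrt k$. The sum of the sixth powers of its entries is
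\[
\sigma^6\sum_i\xi_i^6\alpha_i^6\sum_j\xi_j^6\le C\sigma^6k/\lambda^2\le C\sigma^4 .
\]
Its $\Phi$-loss is thus at most $C\sigma^4/\beta^4=C\mu^2$. So the matrix $(a_ib_j)$ is controlled, and \eqref{eq:ab} proves (i).

(ii) Since $\rho_j=g_j-N_{jj}\in[0,1]$ and $\sigma\le b_j$, \eqref{eq:ab} gives $|s_j-\rho_j|\le C(a_jb_j+\mu a_j^2)$. We sum over $I$ using \eqref{eq:expand} and
\begin{equation}\label{eq:cs}
\sum_{j\in I}\xi_j^2\alpha_j\le\sqrt{|I|}\Big(\sum_j\xi_j^4\alpha_j^2\Big)^{1/2}\le C\sqrt{|I|}.
\end{equation}

(iii) We may assume $r_j<1$, so that $s_j<1$. Completing the square gives
\[
N_{jj}\ge2B_j\hat A_j^T-\hat A_jM\hat A_j^T=\hat N_{jj}-2\Psi_j\hat A_j^T+\hat A_j\Xi\hat A_j^T .
\]
By Lemma \ref{lem:noise} and $\hat\alpha_j\omega_j\le\mu\hat\alpha_j^2+\omega_j^2/\mu$,
\[
\rho_j\le\hat g_j-\hat N_{jj}+C\hat\alpha_j(\sigma\xi_j+\omega_j)+\Lambda\mu\hat\alpha_j^2
\le C\big(\Lambda s_j+\sigma\xi_j\hat\alpha_j+\omega_j^2/\mu\big).
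\]
The middle term $\sigma\xi_j\hat\alpha_j$ is at most $\xi_js_j$. By \eqref{eq:ab}, it is also at most
\[
C\sigma\xi_j\big(\xi_j\alpha_j+\Lambda\alpha_j+\omega_j/\lambda\big)\le C\big(\Lambda\sigma\xi_j^2\alpha_j+\omega_j^2/\mu\big),
\]
where we used $\sigma\xi_j\omega_j\le\sigma^2\xi_j^2+\omega_j^2$ and $\sigma/\lambda\le\alpha_j$. Taking the smaller of the two bounds proves (iii). \qed

\section{Proof of Lemma \ref{lem:retired}}

There is nothing to prove if $t=k$. Otherwise, label $S$ as $1,\dots,k$ with $s_1\ge\dots\ge s_k$ and $T=\{1,\dots,t\}$. The maximality of $t$ and \eqref{eq:cs} give
\begin{equation}\label{eq:max}
i\,s_i\le\sum_{j\le i}s_j<K_l\lambda(i)\qquad\text{and}\qquad\sum_{j\le i}r_j\le C\lambda(i)\qquad\text{for }t<i\le k .
\end{equation}
Taking $i=k$ and using Lemma \ref{lem:nystrom}(ii), we get
\[
\|\Sigma_{SS}\|_F\le\sum_j\rho_j\le C\sigma\sqrt k+C\Lambda^2\mu\le C\Lambda^2\lambda .
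\]
This includes the required Frobenius bound.

By Lemma \ref{lem:nystrom}(iii), we can write $\rho_j=\rho_j'+\rho_j''$ with $0\le\rho'_j\le C\Lambda r_j$ and $0\le\rho_j''\le C\omega_j^2/\mu$. As $\Sigma\succeq0$,
\[
|\Sigma_{ij}|\le\sqrt{\rho_i\rho_j}\le C\Lambda\sqrt{r_ir_j}+\sqrt{\rho_i''\rho_j+\rho_i\rho_j''}.
\]
The squares of the last term sum to at most $C(\Lambda^2\mu^2/\lambda)(\Lambda^2\lambda)=C\Lambda^4\mu^2$. Since $\E\Lambda^6\le C\theta^6$, it suffices to prove that
\begin{equation}\label{eq:goal}
\sum_{\max\{i,j\}>t}\phi\big(\sqrt{r_ir_j}\big)\le C\mu^2 .
\end{equation}

Let $i_0=\mu^2/\sigma^2$, and note that $i_0\ge\sigma^2$. For the pairs with $t<\max\{i,j\}\le i_0$, if there are any, we use $\phi(x)\le x^2$. By \eqref{eq:max}, they contribute at most $C\lambda(i_0)^2\le C\mu^2$.

The other pairs have $\max\{i,j\}\ge t'$, where $t'$ is the least integer greater than $\max\{t,i_0\}$. We may assume $t'\le k$. For $i\ge t'$ we have $\lambda(i)\le2\sigma\sqrt i$, and hence $s_i\le C\sigma/\sqrt i$ by \eqref{eq:max}. Therefore
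\[
\sum_{i\ge t'}r_i^3\le4\sum_{i\ge t'}s_i^3+4s_{t'}\sigma^2\sum_i\xi_i^6\alpha_i^2\le\frac{C\sigma^3}{\sqrt{t'}} .
\]
Since $r_j\le1$ and $t'\ge\sigma^2$, we also have
\[
\sum_jr_j^3\le\sum_{j\le t'}r_j+\frac{C\sigma^3}{\sqrt{t'}}\le C\sigma\sqrt{t'} .
\]
The product of these two bounds does not depend on $t'$. Using $\phi(x)\le x^6/\beta^4$, these pairs contribute at most $C\sigma^4/\beta^4=C\mu^2$. This proves \eqref{eq:goal}. \qed

\section{Proof of Lemma \ref{lem:pivot}}

(i) The scores are at most one, so $t\ge w\ge\lambda(t)\ge\mu$. Since $T\subseteq S$ and $\lambda(t)\le\lambda(k)$, the state $(T,U)$ is valid.

Let $E$ be the error $Z-D$ of the second batch. In the notation of Appendix \ref{app:noise}, $\Var E_{ij}\le2\sigma^2+(R''_{ij})^2/p$. Define $z\in\R^n$ by
\[
z_i=\sqrt{s_i}\,1\{i\in T\}+\frac1n\sum_{j\in T}\sqrt{s_j}.
\]
Then $\|z\|_\infty\le2$, $|z|\le2\sqrt w$ and $\|z\|_1\le2\sqrt{tw}$. If $x$ is supported on $T$ and $x_j^2\le s_j$, then $|x|^2\le w$ and $|(Jx)_i|\le z_i$. The matrix $H-\Sigma_{TT}$ is the symmetric part of $-\frac12(JEJ)_{TT}-(\hat N'-N_{TT})$. Hence
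\[
\Gamma\le\tfrac12\Gamma_1+w\|\hat N'-N_{TT}\|_F,\qquad\Gamma_1=\max\{x^TEy:|x_i|,|y_i|\le z_i\text{ for all }i\}.
\]
Lemma \ref{lem:nystrom}(i), applied to $(T,U)$, bounds the second term. For the first, Lemma \ref{lem:known}(c) and (d) give
\begin{align*}
\E\Gamma_1&\le C\sigma\|z\|_1|z|+C\|z\|_\infty|z|\,\|R''\|_F/\sqrt p\le Cw(\sigma\sqrt t+\theta\mu),\\
\Var\Gamma_1&\le\sum_{i,j}z_i^2z_j^2\Var E_{ij}\le C(\sigma^2w^2+\theta^2\mu^3)\le C\theta^2\mu^2w^2 .
\end{align*}
Thus $\Gamma_1\le w(C\sigma\sqrt t+\Theta)$, which proves (i).

(ii) By \eqref{eq:success}, $w/2\le\tr\Sigma_{TT}\le2w$. In particular $\Sigma\ne0$, so $l<d$. Let $L$ be diagonal with $L_{jj}=\min\{1,\sqrt{s_j/\rho_j}\}$, and $L_{jj}=1$ if $\rho_j=0$. The matrix $L\Sigma_{TT}L$ is feasible for the semidefinite program. Since $\Sigma$ has rank at most $d$,
\[
\langle\Sigma_{TT},L\Sigma_{TT}L\rangle=\|L^{1/2}\Sigma_{TT}L^{1/2}\|_F^2\ge\frac1d\Big(\sum_{j\in T}L_{jj}\rho_j\Big)^2\ge\frac1d\Big(\sum_{j\in T}\min\{s_j,\rho_j\}\Big)^2\ge\frac{w^2}{4d}.
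\]
Applying Lemma \ref{lem:known}(b) to this matrix and to $Q$ yields
\[
\langle\Sigma_{TT},Q\rangle\ge\frac{w^2}{4d}-4\Gamma-\frac{w^2}{100d}\ge\frac{w^2}{5d}.
\]
The eigenvalues of $Q$ below $w/(20d)$ contribute at most $w^2/(10d)$ to the left side. Since $\tr Q\le w$, some basis eigenvector $v$ with eigenvalue at least $w/(20d)$ has $v^T\Sigma_{TT}v\ge w/(10d)$.

Every unit eigenvector $v$ with such an eigenvalue satisfies $v_j^2\le20d\,Q_{jj}/w\le20d\,s_j/w$. Hence $|v^T(H-\Sigma_{TT})v|\le20d\,\Gamma/w\le w/(40d)$. The selected vector therefore satisfies
\[
\delta:=u^T\Sigma u\ge\frac w{20d},\qquad\max_ju_j^2\le\frac{20d}{\lambda(t)} .
\]

Let $M_+$ and $A_+$ be the population matrices for $[U,u]$. Let $y\in\R^{l+1}$ be the vector $-A^Tu$ with a final entry $1$ appended. Since $u$ is supported on $S$, $|y|\le1+c_l$. The Schur complement of $M$ in $M_+$ is $\delta$, so $M_+\succ0$ and block inversion gives
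\[
M_+^{-1}=\begin{pmatrix}M^{-1}&0\\0&0\end{pmatrix}+\frac{yy^T}\delta,\qquad A_+=[A,0]+\frac{\Sigma u\,y^T}\delta .
\]
Finally, $|(\Sigma u)_T|\le\|\Sigma_{TT}\|\le2w$ and $w\ge\lambda(t)$. It follows that
\[
\|M_+^{-1}\|\le\frac{c_l+20d(1+c_l)^2}{\lambda(t)}\le\frac{c_{l+1}}{\lambda(t)},\qquad\|(A_+)_T\|_F\le c_l+40d(1+c_l)\le c_{l+1}.
\]
So $(T,[U,u])$ is valid. \qed

\end{document}
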